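\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathsf H}
\newcommand{\XX}{\mathsf X}
\newcommand{\Xf}{\mathfrak X}
\newcommand{\xd}{x^\dagger}
\newcommand{\Gi}{{\Gamma^{-1}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\sffamily Anchored Random Block-Coordinate Forward-Backward Algorithms:\\
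Strong Convergence and the Rate $o(1/n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider composite convex minimization in Hilbert spaces by forward-backward steps on randomly selected groups of blocks. For independent samplings with arbitrary probabilities, Salzo and Villa proved that the iterates converge weakly almost surely and that the mean objective gap is $o(1/n)$. We keep their hypotheses and their stepsize rule, and add inertia and a vanishing pull towards the starting point. The gap becomes $o(1/n^2)$, both in mean and almost surely, and the iterates converge strongly, almost surely and in quadratic mean, to a weighted projection of the starting point onto the solution set. We give a nonasymptotic bound in which each sampling probability weighs only the initial error of its own block. Whenever this bound is finite, the results hold for countably many blocks. Without inertia, we obtain strong convergence and the rate $o(1/n)$ for dependent samplings, including adaptive, Markovian, and cyclic ones. Both theorems follow from an abstract principle for stochastic algorithms that track a Tikhonov path.
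\end{abstract}

\section{Introduction and problem setting}

Updating a few randomly chosen blocks of variables at a time is a standard way of solving large convex problems \cite{Nes12,RT16}. Two kinds of guarantees are available for such methods. The iterates of the basic algorithm converge in the weak topology \cite{CP15,SV}, while its inertial variants have accelerated rates for the mean of the objective \cite{FR15,LLX15,QR16}. Our purpose is to strengthen both guarantees and to obtain them for one algorithm.

Let $I$ be a finite or countable set and let $\HH=\bigoplus_{i\in I}\HH_i$ be a Hilbert direct sum of separable real Hilbert spaces. The problem is
\begin{equation}\label{eq:pb}
\underset{x\in\HH}{\text{minimize}}\ \ F(x)=f(x)+h(x),\qquad h(x)=\sum_{i\in I}h_i(x_i).
\end{equation}
We write $F_*=\inf F$ and $S_*=\argmin F$. The hypotheses on the data and on the sampling are those of \cite{SV}:
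\begin{enumerate}[label={\rm H\arabic*}]
\item $f\colon\HH\to\R$ is a differentiable convex function;
\item each $h_i\colon\HH_i\to\left]-\infty,+\infty\right]$ is a proper lower semicontinuous convex function;
\item $\varepsilon=(\varepsilon_i)_{i\in I}$ is a random element of $\{0,1\}^I$ with $p_i:=\PP(\varepsilon_i=1)>0$ for all $i$.
\end{enumerate}
Smoothness is expressed by the expected separable overapproximation of \cite{RT16}, with parameters $\nu_i>0$. Setting $\varepsilon\odot v=(\varepsilon_iv_i)_{i\in I}$, it reads
\begin{enumerate}[label={\rm S\arabic*}]
\item for all $x,v\in\HH$,\quad $\displaystyle\EE[f(x+\varepsilon\odot v)]\le f(x)+\sum_{i\in I}p_i\Big(\ip{\nabla_if(x),v_i}+\frac{\nu_i}2\norm{v_i}^2\Big)$.
\end{enumerate}
The stepsizes $\gamma_i>0$ obey the rule
\begin{equation}\label{eq:step}
\delta:=\sup_{i\in I}\gamma_i\nu_i<2 .
\end{equation}
To accommodate infinitely many blocks we add a condition which \emph{holds automatically when $I$ is finite}, since S1 then implies that $\nabla f$ is Lipschitz continuous \cite[Theorem~3.1(iv)]{SV}.
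\begin{enumerate}[label={\rm H\arabic*},start=4]
\item $\nabla f$ is Lipschitz continuous, $h_i\ge0$ for all but finitely many $i$, $0<\inf_i\gamma_i\le\sup_i\gamma_i<+\infty$, and $\{i\mid p_i\ge s\}$ is finite for every $s>0$.
\end{enumerate}

Let $(\varepsilon^n)_{n\ge0}$ be independent copies of $\varepsilon$ and fix $x^0\in\dom h$. For finite $I$, Salzo and Villa analyze the iteration
\begin{equation}\label{eq:SV}
x_i^{n+1}=x_i^n+\varepsilon_i^n\big(\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))-x_i^n\big).
\end{equation}
Their main theorem \cite[Theorem~4.9]{SV} states that $\EE[F(x^n)]\to F_*$. If $S_*\ne\varnothing$, it adds that $x^n$ converges weakly a.s.\ to a random solution, that $\EE[F(x^n)]-F_*=o(1/n)$, and that
\begin{equation}\label{eq:SVbound}
\EE[F(x^n)]-F_*\le\frac1n\bigg[\min_{u\in S_*}\sum_{i}\frac{\norm{x_i^0-u_i}^2}{2\gamma_ip_i}+\Big(\frac{\max\{1,(2-\delta)^{-1}\}}{p_{\min}}-1\Big)(F(x^0)-F_*)\bigg],
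\end{equation}
where $p_{\min}=\min_ip_i$. For \eqref{eq:SV} itself, neither the topology nor the order of the rate can be improved (see the discussion after Theorem~\ref{thm:main}). We therefore modify the iteration, while still computing partial gradients and proximity operators on the sampled blocks only.

\begin{algorithm}\label{alg}
Fix $\rho\in\left]0,1\right[$ and set $r=\max\{1,(1+\rho)/(2-\delta)\}$. Let $\theta_0=1$ and, for $n\ge1$, let $\theta_n\in\left]0,1\right[$ solve
\begin{equation}\label{eq:theta}
(1-\rho\theta_n)\theta_n^2=(1-\theta_n)\theta_{n-1}^2 .
\end{equation}
Define
\[
t_{n,i}=\frac{r\theta_n}{p_i},\qquad\lambda_{n,i}=\frac{\rho\theta_n}{p_i},\qquad\sigma_{n,i}=\frac{\gamma_i}{t_{n,i}},\qquad I_n=\{i\in I\mid t_{n,i}\le1\}.
\]
Starting from $z^0=x^0\in\dom h$, iterate
\begin{equation}\label{eq:alg}
\begin{array}{l}
\text{for }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
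y^n=(1-\theta_n)x^n+\theta_nz^n\\[0.5ex]
z_i^{n+1}=\begin{cases}\prox_{\sigma_{n,i}h_i}\big((1-\lambda_{n,i})z_i^n+\lambda_{n,i}x_i^0-\sigma_{n,i}\nabla_if(y^n)\big)&\text{if }i\in I_n,\ \varepsilon_i^n=1\\ z_i^n&\text{otherwise}\end{cases}\\[2.5ex]
x_i^{n+1}=y_i^n+t_{n,i}(z_i^{n+1}-z_i^n).
\end{array}\right.
\end{array}
\end{equation}
\end{algorithm}

Putting $t_{n,i}=1$ and $\lambda_{n,i}=0$ in these formulas gives back \eqref{eq:SV}. The term $\lambda_{n,i}x_i^0$ is the \emph{anchor}. The blocks in $I_n$ are called \emph{active}: block $i$ stays at $x_i^0$ until $n$ is of order $1/p_i$.

\subsection{Main contributions and comparison to previous work}

Under exactly the hypotheses of \cite[Theorem~4.9]{SV}, we prove the following.
\begin{itemize}
\item Algorithm~\ref{alg} satisfies $\EE[F(x^n)]\to F_*$. If $S_*\neq\varnothing$, then $F(x^n)-F_*=o(1/n^2)$ in mean and a.s., two explicit $O(1/n^2)$ bounds hold, and $x^n$ converges strongly, a.s.\ and in quadratic mean, to a deterministic solution. The same conclusions hold for countably many blocks when the constant in the first bound is finite. See Theorem~\ref{thm:main}.
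\item If \eqref{eq:SV} is anchored but has no inertia, then it converges strongly and its gap is $o(1/n)$ in mean and a.s. For this result the samplings need be neither independent nor identically distributed. See Theorem~\ref{thm:dep}.
\end{itemize}

These results relate to the literature as follows.
1) The best rate known to us for \eqref{eq:pb} under S1 is $O(1/n^2)$ in mean, proved in \cite{FR15} for uniform samplings and in \cite{QR16} for arbitrary ones; see also \cite{LLX15}. Those papers do not prove convergence of the iterates in the merely convex case. We borrow from them the three-sequence structure and the idea of Lemma~\ref{lem:hat}. Indeed, for $\rho=0$, $\gamma_i=1/\nu_i$, and $I_n=I$, \eqref{eq:alg} is the update of \cite{QR16}. We obtain the \emph{rate $o(1/n^2)$, also almost surely}, on the whole range \eqref{eq:step}.
2) For deterministic inertial methods, the rate $o(1/n^2)$ is due to \cite{AP16}, and convergence of the iterates (weak, in infinite dimension) to \cite{CD15} and, for Nesterov's original parameters, to \cite{BFN25,JR25}. The block-coordinate method for inclusions of \cite{NNT26} converges a.s.\ in finite dimension. Its rate $o(1/n^2)$ concerns the squared residual, not the objective gap.
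3) Enforcing \emph{strong convergence} by a vanishing anchor goes back to \cite{Bro67,Hal67}. Combining it with fast rates is the subject of \cite{ACR22,AL24} for deterministic inertial dynamics and of \cite{SS17} for the deterministic $O(1/n)$ regime. Decreasing regularization is used for function values in \cite{AH16} and, with random blocks and slower rates, in \cite{KY19}. Here the anchor acts as a Tikhonov term whose weight has the same order as the rate to be beaten. Almost sure convergence then calls for errors that are summable, and not just vanishing. Our \emph{abstract principle} (Theorem~\ref{thm:abs}) derives this summability from the concavity of the regularized optimal value.
4) In \eqref{eq:SVbound} the whole initial gap is divided by $p_{\min}$. In the composite case of \cite{QR16}, which requires $\theta_0\le p_{\min}$, it is divided by $p_{\min}^2$. Activating the blocks progressively gives a \emph{blockwise bound}, which remains meaningful when $\inf_ip_i=0$. Countable splittings were considered in \cite{GO18} for quadratic problems.
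5) The Fej\'er-type arguments of \cite{CP15,SV} use a norm built from the fixed probabilities $p_i$. For \emph{dependent samplings} no such norm is available, and the classical $O(1/n)$ bounds for cyclic orders \cite{BT13} involve the radius of a sublevel set. Theorem~\ref{thm:dep} needs only the existence of a solution.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:par} contains estimates on the parameters and on the Tikhonov path. The convergence theorems are proved in Section~\ref{sec:conv}, and Section~\ref{sec:app} gives an application.

\section{Notation and background}\label{sec:not}

\paragraph{Notation.}
We use the norms
\[
\norm x_\Gamma^2=\sum_i\gamma_i\norm{x_i}^2,\qquad\norm x_\Gi^2=\sum_i\frac{\norm{x_i}^2}{\gamma_i},\qquad\norm x_V^2=\sum_iV_i\norm{x_i}^2,\quad V_i=\frac r{\gamma_ip_i^2}.
\]
By H4, the Hilbert space $\HH_V=\{x\in\HH\mid\norm x_V<+\infty\}$ embeds continuously in $\HH$, and $F$ is lower semicontinuous on both spaces. They coincide when $I$ is finite. We fix $L>0$ such that $\norm{\nabla f(x)-\nabla f(y)}_\Gamma\le L\norm{x-y}_\Gi$ for all $x,y$. The algorithms commute with translations, so \emph{in all proofs and auxiliary results we take $x^0=0$}.

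\begin{fact}[{\cite[Theorem~18.15]{BC}}]\label{f:smooth}
For all $x,y\in\HH$,
\[
\frac1{2L}\norm{\nabla f(y)-\nabla f(x)}_\Gamma^2\le f(y)-f(x)-\ip{\nabla f(x),y-x}\le\frac L2\norm{y-x}_\Gi^2 .
\]
\end{fact}

\begin{fact}[a special case of \cite{RS71}]\label{f:RS}
Let $(Y_n)$ be nonnegative, integrable, and adapted to a filtration $(\Xf_n)$. Suppose that $\EE[Y_{n+1}\mid\Xf_n]\le(1-b/n)Y_n+\zeta_n$ for all large $n$, where $b>0$ and $(\zeta_n)$ is a summable sequence in $\R_+$. Then $Y_n\to0$ a.s.\ and $\EE[Y_n]\to0$.
\end{fact}

\begin{fact}[{\cite{Bro67}, \cite[Chapter~23]{BC}}]\label{f:tik}
Let $\XX$ be a real Hilbert space and let $\Phi\colon\XX\to\left]-\infty,+\infty\right]$ be proper, convex, and lower semicontinuous. Suppose that $\Phi$ attains its infimum $\Phi_*$, and let $\xd$ be its minimizer of least norm. For $\mu>0$, let $u(\mu)$ be the minimizer of $\Phi_\mu=\Phi+\frac\mu2\norm\cdot^2$. Then $\norm{u(\mu)}\le\norm\xd$, and $u(\mu)\to\xd$ strongly as $\mu\downarrow0$.
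\end{fact}

In this setting we write $M(\mu)=\min\Phi_\mu$ and $g(\mu)=\frac12\norm{u(\mu)}^2$. Note that $M(\mu)\le\Phi_*+\frac\mu2\norm\xd^2$.

\section{The parameters and the Tikhonov path}\label{sec:par}

The first lemma is elementary and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:theta}
The sequence $(\theta_n)$ is well defined and decreases to $0$. The sets $I_n$ are finite and increase to $I$. Moreover, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item For $n\ge1$, $\ \theta_n^{-2}-\theta_{n-1}^{-2}\ge(1-\rho)/\theta_n$ and $\theta_{n-1}\le2/((1-\rho)(n+1))$.
\item $n\theta_n\to2/(1-\rho)$ and $n(\theta_{n-1}^2/\theta_n^2-1)\to2$.
\item For $n\ge1$, the weights $w_{k,n}=\theta_k\prod_{j=k+1}^{n-1}(1-\theta_j)$, $0\le k<n$, sum to $1$. For fixed $k$, $w_{k,n}\to0$. For every $i\in I$,
\[
\sum_{k<n:\ i\notin I_k}w_{k,n}\le\frac{r^2\theta_{n-1}^2}{p_i^2},\qquad\sum_{k:\ i\notin I_k}\frac1{\theta_k}\le\frac{r^2}{(1-\rho)p_i^2}.
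\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:path}
In the setting of Fact~\ref{f:tik}, let $0<\mu'<\mu$. Then the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $(\mu-\mu')g(\mu)\le M(\mu)-M(\mu')\le(\mu-\mu')g(\mu')$. In particular, $g$ is nonincreasing.
\item $\norm{u(\mu)-u(\mu')}^2\le(\mu/\mu'-1)(g(\mu')-g(\mu))$.
\item If $(\mu_n)$ is positive and decreasing, then $\sum_{n\ge1}(\mu_n^{-1}-\mu_{n-1}^{-1})(\Phi(u(\mu_n))-\Phi_*)\le\frac12\norm\xd^2$.
\item If $x\in\dom\Phi$ and $Z=(\Phi_\mu(x)-M(\mu))/\mu$, then
\[
\norm{x-u(\mu)}^2\le2Z\qquad\text{and}\qquad(\Phi(x)-\Phi_*)/\mu\le Z+\norm\xd\norm{x-\xd}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=u(\mu)$ and $u'=u(\mu')$. Strong convexity gives
\begin{align*}
M(\mu)+\tfrac\mu2\norm{u-u'}^2&\le\Phi_\mu(u')=M(\mu')+(\mu-\mu')g(\mu'),\\
M(\mu')+\tfrac{\mu'}2\norm{u-u'}^2&\le\Phi_{\mu'}(u)=M(\mu)-(\mu-\mu')g(\mu).
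\end{align*}
Dropping the squares yields (i), and adding the two inequalities yields (ii).

(iii): The quantity $(M(\mu)-\Phi_*)/\mu=\min\{(\Phi-\Phi_*)/\mu+\frac12\norm\cdot^2\}$ lies in $[0,\frac12\norm\xd^2]$. Testing this minimum at $u'$, we get
\[
\frac{M(\mu')-\Phi_*}{\mu'}-\frac{M(\mu)-\Phi_*}\mu\ge\Big(\frac1{\mu'}-\frac1\mu\Big)(\Phi(u')-\Phi_*),
\]
and the left-hand side telescopes along $(\mu_n)$.

(iv): The first inequality is strong convexity. For the second, $(\Phi(x)-\Phi_*)/\mu\le Z+\frac12\norm\xd^2-\frac12\norm x^2\le Z+\ip{\xd,\xd-x}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{An abstract principle for strong convergence}

The next theorem concerns any stochastic method whose $n$-th step contracts, in conditional mean, an error measure for the regularized function $\Phi_{\mu_n}$.

\begin{theorem}\label{thm:abs}
Let $\XX$ and $\Phi$ be as in Fact~\ref{f:tik}. Let $(\mu_n)$ be positive and strictly decreasing, and set $\eta_n=\mu_{n-1}/\mu_n-1$ and $u^n=u(\mu_n)$. Let $(\theta_n)$ be any sequence in $\left]0,1\right]$ such that
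\[
0<q:=\lim_n n\eta_n<\liminf_n n\theta_n .
\]
Let $x^n,z^n\in\XX$ and $\varphi_n,\omega_n\in\R$ be random variables with finite range, adapted to a filtration $(\Xf_n)$. Set $G_n(\mu)=\varphi_n+\mu\omega_n-M(\mu)$ and assume the following.
\begin{enumerate}[label={\rm P\arabic*}]
\item $\varphi_n\ge\Phi(x^n)$ and $\omega_n\ge\frac12\norm{x^n}^2$.
\item There are $a\ge0$, $\rho\in\left]0,1\right]$, and a summable sequence $(\xi_n)$ in $\R_+$ such that
\[
\EE\Big[\frac{G_{n+1}(\mu_n)}{\mu_n}+a\norm{z^{n+1}-u^n}^2\,\Big\vert\,\Xf_n\Big]\le(1-\theta_n)\frac{G_n(\mu_n)}{\mu_n}+(1-\rho\theta_n)a\norm{z^n-u^n}^2+\xi_n .
\]
\end{enumerate}
Then the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $G_n(\mu_n)/\mu_n\to0$ a.s.\ and in mean.
\item $x^n\to\xd$ strongly, a.s.\ and in quadratic mean.
\item $\Phi(x^n)-\Phi_*=o(\mu_n)$ a.s.\ and $\EE[\Phi(x^n)]-\Phi_*=o(\mu_n)$.
\end{enumerate}
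\end{theorem}
\begin{proof}
(i): By P1, $G_n(\mu)\ge\Phi_\mu(x^n)-M(\mu)\ge0$ for \emph{every} $\mu>0$. Choose $K>1$ so large that $qK/(K-1)<\liminf n\theta_n$. For $\mu'<\mu$, Lemma~\ref{lem:path}(i) gives
\begin{align*}
G_n(\mu')&\le G_n(\mu)+(\mu-\mu')\big(g(\mu')-\omega_n\big),\\
0\le G_n(K\mu)&\le G_n(\mu)+(K-1)\mu\big(\omega_n-g(K\mu)\big).
\end{align*}
The second line bounds $-\omega_n$ from above. We insert this bound in the first line, take $\mu=\mu_{n-1}$ and $\mu'=\mu_n$, and obtain
\begin{equation}\label{eq:shiftG}
\frac{G_n(\mu_n)}{\mu_n}\le\Big(1+\frac{K\eta_n}{K-1}\Big)\frac{G_n(\mu_{n-1})}{\mu_{n-1}}+\xi_n',\qquad\xi_n'=\eta_n\big(g(\mu_n)-g(K\mu_{n-1})\big)\ge0 .
\end{equation}
We claim that $(\xi_n')$ is summable. The increments $e_j=g(\mu_j)-g(\mu_{j-1})$ are nonnegative and their sum is at most $\frac12\norm\xd^2$. Choose an integer $N$ with $N^q>K$. Since $n\eta_n\to q$, we have $\mu_{\lfloor n/N\rfloor}/\mu_{n-1}\to N^q$. Hence, for large $n$, $K\mu_{n-1}\le\mu_{\lfloor n/N\rfloor}$ and
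\[
\xi_n'\le\frac{2q}n\sum_{n/N<j\le n}e_j .
\]
A given $e_j$ occurs only for $j\le n<Nj$, and $\sum_{j\le n<Nj}1/n\le N$. The claim follows.

Next, Young's inequality and Lemma~\ref{lem:path}(ii) give
\begin{equation}\label{eq:shiftz}
\norm{z^n-u^n}^2\le\Big(1+\frac{\rho\theta_n}2\Big)\norm{z^n-u^{n-1}}^2+\xi_n'',\qquad\xi_n''=\Big(1+\frac2{\rho\theta_n}\Big)\eta_ne_n ,
\end{equation}
and $(\xi_n'')$ is summable because $\eta_n/\theta_n$ is bounded. Set
\[
Y_n=G_n(\mu_{n-1})/\mu_{n-1}+a\norm{z^n-u^{n-1}}^2 .
\]
By the choice of $K$, there is $b>0$ such that, for large $n$, both $(1-\theta_n)(1+K\eta_n/(K-1))$ and $(1-\rho\theta_n)(1+\rho\theta_n/2)$ are at most $1-b/n$. For such $n$, P2, \eqref{eq:shiftG}, and \eqref{eq:shiftz} yield
\[
\EE[Y_{n+1}\mid\Xf_n]\le(1-b/n)Y_n+\xi_n+\xi_n'+a\xi_n'' .
\]
By Fact~\ref{f:RS}, $Y_n\to0$ a.s.\ and in mean. Now (i) follows from \eqref{eq:shiftG}.

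(ii)--(iii): Since $\sum\eta_n=+\infty$, we have $\mu_n\to0$, so $u^n\to\xd$. Apply Lemma~\ref{lem:path}(iv) with $x=x^n$ and $\mu=\mu_n$, noting that $Z\le G_n(\mu_n)/\mu_n$. Its first inequality gives (ii), and then its second gives (iii).
\end{proof}

\subsection{Accelerated and strong convergence under independent sampling}

In this subsection H1--H4, S1, and \eqref{eq:step} are in force, the sequences come from Algorithm~\ref{alg}, and $\Xf_n=\sigma(\varepsilon^0,\dots,\varepsilon^{n-1})$. Since the sets $I_n$ are finite, $x^n,y^n,z^n$ have finite range in $\HH_V$, and their blocks outside $I_n$ vanish. We set
\[
\mu_n=\rho\theta_n^2,
\]
and we denote by $Q_nu$ the vector obtained from $u$ by setting to zero the blocks outside $I_n$. We first construct the quantities required in P1.

\begin{lemma}\label{lem:hat}
Let $[v]$ denote the Dirac mass at $v$. For $i\in I$ define $\pi_{0,i}=[0]$ and
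\[
\pi_{n+1,i}=(1-\theta_n)\pi_{n,i}+\theta_n[z_i^n]+t_{n,i}\big([z_i^{n+1}]-[z_i^n]\big).
\]
Then $\pi_{n,i}$ is a probability measure with finite support in $\dom h_i$ and barycenter $x_i^n$. Consequently,
\[
\varphi_n:=f(x^n)+\sum_i\int h_i\,d\pi_{n,i}\ge F(x^n),\qquad\omega_n:=\sum_i\frac{V_i}2\int\norm\cdot^2\,d\pi_{n,i}\ge\frac12\norm{x^n}_V^2 .
\]
\end{lemma}
\begin{proof}
The claims on the total mass, the support, and the barycenter follow from \eqref{eq:alg}. It remains to check positivity. Let $n_i$ be the first $n$ with $i\in I_n$. For $n\le n_i$ we have $\pi_{n,i}=[0]=[z_i^n]$, so $\pi_{n,i}\ge t_{n,i}[z_i^n]$ holds at $n=n_i$. If it holds at some $n\ge n_i$, then $(1-\theta_n)\pi_{n,i}+\theta_n[z_i^n]\ge t_{n,i}[z_i^n]$, because $t_{n,i}\le1$. Therefore $\pi_{n+1,i}\ge t_{n,i}[z_i^{n+1}]\ge t_{n+1,i}[z_i^{n+1}]$, which completes the induction. The last statement is Jensen's inequality.
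\end{proof}

\begin{proposition}\label{p:step}
For every $n\ge0$ and every $u\in\HH_V\cap\dom F$,
\begin{multline}\label{eq:onestep}
\EE\Big[\varphi_{n+1}+\mu_n\omega_{n+1}+\frac{\theta_n^2}2\norm{z^{n+1}-u}_V^2\,\Big\vert\,\Xf_n\Big]\\
\le(1-\theta_n)(\varphi_n+\mu_n\omega_n)+\theta_n\Big(F(Q_nu)+\frac{\mu_n}2\norm u_V^2\Big)+(1-\rho\theta_n)\frac{\theta_n^2}2\norm{z^n-u}_V^2 .
\end{multline}
\end{proposition}
\begin{proof}
Replacing $u$ by $Q_nu$ lowers both sides by $\frac12\theta_n^2\norm{u-Q_nu}_V^2$, so we may assume that $u=Q_nu$. We omit the index $n$ from the parameters and from $x^n,y^n,z^n$. For $i\in I_n$, let $\bar z_i$ be the proximal point in \eqref{eq:alg}, let $d_i=\bar z_i-z_i$, and set
\[
\psi_i(v)=h_i(v)+\frac{\mu V_i}2\norm v^2+\ip{\nabla_if(y),v}.
\]
Since $\lambda_i/\sigma_i=\mu V_i$, the point $\bar z_i$ minimizes the $\sigma_i^{-1}$-strongly convex function $\psi_i+\frac{1-\lambda_i}{2\sigma_i}\norm{\cdot-z_i}^2$. Hence, for all $v\in\dom h_i$,
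\begin{equation}\label{eq:three}
\psi_i(\bar z_i)-\psi_i(v)\le\frac1{2\sigma_i}\Big((1-\lambda_i)\norm{z_i-v}^2-\norm{\bar z_i-v}^2-(1-\lambda_i)\norm{d_i}^2\Big).
\end{equation}
From S1, $p_it_i=r\theta$, and $\nu_it_i\le\delta/\sigma_i$ we get
\[
\EE[f(x^{n+1})\mid\Xf_n]\le f(y)+r\theta\sum_{i\in I_n}\Big(\ip{\nabla_if(y),d_i}+\frac\delta{2\sigma_i}\norm{d_i}^2\Big).
\]
The gradient inequality at $y$, applied to $x$ and to $u$, gives
\[
f(y)\le(1-\theta)f(x)+\theta\big(f(u)+\ip{\nabla f(y),z-u}\big).
\]
We combine these two estimates with the recursion for $\pi_{n,i}$. Since $z_i=u_i=0$ outside $I_n$, we find
\begin{equation}\label{eq:E}
\EE[\varphi_{n+1}+\mu\omega_{n+1}\mid\Xf_n]\le(1-\theta)(\varphi_n+\mu\omega_n)+\theta\Big(F(u)+\frac\mu2\norm u_V^2\Big)+\theta\sum_{i\in I_n}E_i,
\end{equation}
where
\[
E_i=\psi_i(\bar z_i)-\psi_i(u_i)+(r-1)\big(\psi_i(\bar z_i)-\psi_i(z_i)\big)+\frac{r\delta}{2\sigma_i}\norm{d_i}^2 .
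\]
Using \eqref{eq:three} with $v=u_i$ and with $v=z_i$, and recalling that $r\ge1$, we obtain
\[
2\sigma_iE_i\le(1-\lambda_i)\norm{z_i-u_i}^2-\norm{\bar z_i-u_i}^2+\big(1+r\lambda_i-r(2-\delta)\big)\norm{d_i}^2 .
\]
The last coefficient is nonpositive, because $r\lambda_i=\rho t_i\le\rho$ and $r(2-\delta)\ge1+\rho$. Finally, $\theta/\sigma_i=\theta^2V_ip_i$, $\ p_i\lambda_i=\rho\theta$, and
\[
\EE[\norm{z_i^{n+1}-u_i}^2\mid\Xf_n]=(1-p_i)\norm{z_i-u_i}^2+p_i\norm{\bar z_i-u_i}^2 .
\]
Therefore
\[
\theta E_i\le\frac{\theta^2V_i}2\Big((1-\rho\theta)\norm{z_i-u_i}^2-\EE[\norm{z_i^{n+1}-u_i}^2\mid\Xf_n]\Big),
\]
and \eqref{eq:onestep} follows from \eqref{eq:E}.
\end{proof}

\begin{proposition}\label{p:oracle}
For $u\in\HH_V\cap\dom F$ and $n\ge1$, set
\[
U_n(u)=\EE\Big[\varphi_n+\mu_{n-1}\omega_n+\frac{\theta_{n-1}^2}2\big(\norm{z^n-u}_V^2-\norm u_V^2\big)\Big].
\]
Then $U_{n+1}(u)\le(1-\theta_n)U_n(u)+\theta_nF(Q_nu)$, and
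\begin{equation}\label{eq:oracle}
\EE[F(x^n)]-\frac{\theta_{n-1}^2}2\norm u_V^2\le U_n(u)\le\sum_{k=0}^{n-1}w_{k,n}F(Q_ku).
\end{equation}
\end{proposition}
\begin{proof}
Subtract $\frac12\theta_n^2\norm u_V^2$ from both sides of \eqref{eq:onestep} and take expectations. This gives
\[
U_{n+1}(u)\le(1-\theta_n)\EE[\varphi_n+\mu_n\omega_n]+\theta_nF(Q_nu)+(1-\rho\theta_n)\frac{\theta_n^2}2\big(\EE[\norm{z^n-u}_V^2]-\norm u_V^2\big).
\]
For $n=0$ this reads $U_1(u)\le F(Q_0u)$. For $n\ge1$ it yields the recursion, by \eqref{eq:theta} and $\mu_n\omega_n\le\mu_{n-1}\omega_n$. Iterating proves the second inequality in \eqref{eq:oracle}. The first comes from Lemma~\ref{lem:hat}.
\end{proof}

Let $R=\inf_{u\in S_*}\norm{u-x^0}_V$. If $R<+\infty$, this infimum is attained at a unique point $\xd$, and we set
\[
c_i=h_i(x_i^0)-h_i(\xd_i)+\ip{\nabla_if(\xd),x_i^0-\xd_i}.
\]
These numbers are nonnegative, since $-\nabla_if(\xd)\in\partial h_i(\xd_i)$. We shall use the condition
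\begin{equation}\label{eq:finite}
R<+\infty\qquad\text{and}\qquad\sum_{i\in I}\frac{c_i}{p_i^2}<+\infty .
\end{equation}
\emph{For finite $I$, \eqref{eq:finite} just means that $S_*\ne\varnothing$.} The next proposition controls the effect of the inactive blocks along the Tikhonov path. It is trivial for finite $I$.

\begin{proposition}\label{p:trunc}
Assume \eqref{eq:finite} and let $u^n$ be the minimizer of $F+\frac{\mu_n}2\norm\cdot_V^2$ on $\HH_V$. Then $F(Q_nu^n)\ge F(u^n)$ and $\sum_n\big(F(Q_nu^n)-F(u^n)\big)/\theta_n<+\infty$.
\end{proposition}
\begin{proof}
The first claim holds because $\norm{Q_nu^n}_V\le\norm{u^n}_V$. Fix $n$, write $u=u^n$ and $v=u-Q_nu$, and set
\[
A=\sum_{i\notin I_n}\big(h_i(0)-h_i(u_i)-\ip{\nabla_if(u),u_i}\big).
\]
Optimality gives $-\nabla_if(u)-\mu_nV_iu_i\in\partial h_i(u_i)$, so $A\ge\mu_n\norm v_V^2$. For $i\notin I_n$ we have $\theta_n>p_i/r$, and thus $\mu_nV_i\ge\rho/(r\gamma_i)$. Hence $\norm v_\Gi^2\le rA/\rho$, and Fact~\ref{f:smooth} yields
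\begin{equation}\label{eq:A1}
F(Q_nu)-F(u)\le A+\frac L2\norm v_\Gi^2\le\Big(1+\frac{rL}{2\rho}\Big)A .
\end{equation}
The inclusions $-\nabla_if(\xd)\in\partial h_i(\xd_i)$ have two consequences. First, $h_i(0)-h_i(u_i)-\ip{\nabla_if(\xd),u_i}\le c_i$. Second, together with Fact~\ref{f:smooth}, they give $\norm{\nabla f(u)-\nabla f(\xd)}_\Gamma^2\le2L(F(u)-F_*)$. Therefore
\begin{equation}\label{eq:A2}
A\le\sum_{i\notin I_n}c_i+\sqrt{2L(F(u)-F_*)}\sqrt{rA/\rho}\le\sum_{i\notin I_n}c_i+\frac{rL}\rho(F(u)-F_*)+\frac A2 .
\end{equation}
In view of \eqref{eq:A1} and \eqref{eq:A2}, it suffices that the series $\sum_n\theta_n^{-1}\sum_{i\notin I_n}c_i$ and $\sum_n\theta_n^{-1}(F(u^n)-F_*)$ converge. The first does by Lemma~\ref{lem:theta}(iii) and \eqref{eq:finite}. The second does by Lemma~\ref{lem:path}(iii), since $\mu_n^{-1}-\mu_{n-1}^{-1}\ge(1-\rho)/(\rho\theta_n)$ by Lemma~\ref{lem:theta}(i).
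\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm H1--H3}, {\rm S1}, and \eqref{eq:step}. If $I$ is infinite, assume also {\rm H4}. Let $(x^n)$ be generated by Algorithm~\ref{alg}. Then $\EE[F(x^n)]\to F_*$. Suppose in addition that $I$ is finite and $S_*\ne\varnothing$ or, more generally, that \eqref{eq:finite} holds. Then the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\EE[F(x^n)]-F_*=o(1/n^2)$, and $F(x^n)-F_*=o(1/n^2)$ a.s.
\item $\norm{x^n-\xd}_V\to0$ a.s.\ and $\EE[\norm{x^n-\xd}_V^2]\to0$. In particular, $x^n\to\xd$ strongly in $\HH$ a.s.
\item For every $n\ge1$,
\begin{equation}\label{eq:B1}
\EE[F(x^n)]-F_*\le\frac4{(1-\rho)^2(n+1)^2}\sum_{i\in I}\frac1{p_i^2}\Big(\frac{r(1+rL)}{2\gamma_i}\norm{x_i^0-\xd_i}^2+r^2c_i\Big).
\end{equation}
\item If $I$ is finite, then also, for every $n\ge1$,
\begin{equation}\label{eq:B2}
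\EE[F(x^n)]-F_*\le\frac4{(1-\rho)^2(n+1)^2}\Big(\frac R{\sqrt2}+\frac r{p_{\min}}\sqrt{F(x^0)-F_*}\Big)^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u\in\dom F$ and $N\ge0$. Apply \eqref{eq:oracle} to $Q_Nu\in\HH_V\cap\dom F$. Since $Q_kQ_Nu=Q_Nu$ for $k\ge N$, Lemma~\ref{lem:theta}(iii) gives $\limsup_n\EE[F(x^n)]\le F(Q_Nu)$. As $N\to+\infty$, $F(Q_Nu)\to F(u)$, because $f$ is continuous and the series $h(u)$ and $h(0)$ converge. Hence $\EE[F(x^n)]\to F_*$.

(i)--(ii): We apply Theorem~\ref{thm:abs} to the restriction of $F$ to $\XX=\HH_V$. Its minimum is $F_*$ and its minimizer of least norm is $\xd$. By Lemma~\ref{lem:theta}(ii), $q=2<2/(1-\rho)=\lim n\theta_n$ and $\mu_n=O(1/n^2)$. Condition P1 is Lemma~\ref{lem:hat}. To obtain P2, take $u=u^n$ in \eqref{eq:onestep}, subtract $M(\mu_n)$, and divide by $\mu_n$. This gives P2 with
\[
a=\frac1{2\rho},\qquad\xi_n=\frac{F(Q_nu^n)-F(u^n)}{\rho\theta_n},
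\]
and $(\xi_n)$ is nonnegative and summable by Proposition~\ref{p:trunc}.

(iii): By Fact~\ref{f:smooth}, $F(Q_k\xd)-F_*\le\sum_{i\notin I_k}\big(c_i+L\norm{\xd_i}^2/(2\gamma_i)\big)$. Insert this in \eqref{eq:oracle} with $u=\xd$ and exchange the sums. Lemma~\ref{lem:theta}(iii) gives
\[
\EE[F(x^n)]-F_*\le\theta_{n-1}^2\sum_i\bigg(\frac{V_i}2\norm{\xd_i}^2+\frac{r^2}{p_i^2}\Big(c_i+\frac L{2\gamma_i}\norm{\xd_i}^2\Big)\bigg),
\]
and \eqref{eq:B1} follows from Lemma~\ref{lem:theta}(i).

(iv): Set $\Delta=F(0)-F_*$. By Lemma~\ref{lem:theta}(i), it is enough to bound the mean gap by $\theta_{n-1}^2(R/\sqrt2+r\sqrt\Delta/p_{\min})^2$. Let $N$ be the first index with $I_N=I$. If $N=0$, use \eqref{eq:oracle} with $u=\xd$. Otherwise $1/\theta_{N-1}<r/p_{\min}$. With $u=0$, \eqref{eq:oracle} gives $\EE[F(x^n)]\le U_n(0)\le F(0)$, which settles the case $n\le N$. Since $\varphi_N\ge F_*$, it also gives $\theta_{N-1}^2\EE[\norm{z^N}_V^2]\le2\Delta$. Hence
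\[
U_N(\xd)-F_*=U_N(0)-F_*-\theta_{N-1}^2\EE[\ip{z^N,\xd}_V]\le\Delta+\theta_{N-1}R\sqrt{2\Delta}.
\]
For $j\ge N$, Proposition~\ref{p:oracle} yields $U_{j+1}(\xd)-F_*\le(1-\theta_j)(U_j(\xd)-F_*)$, and $1-\theta_j\le\theta_j^2/\theta_{j-1}^2$ by \eqref{eq:theta}. Thus, for $n\ge N$,
\[
\EE[F(x^n)]-F_*\le\frac{\theta_{n-1}^2}{\theta_{N-1}^2}\big(\Delta+\theta_{N-1}R\sqrt{2\Delta}\big)+\frac{\theta_{n-1}^2R^2}2=\theta_{n-1}^2\Big(\frac R{\sqrt2}+\frac{\sqrt\Delta}{\theta_{N-1}}\Big)^2.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
The examples mentioned below are detailed in Appendix~\ref{app}.
\begin{description}[leftmargin=0cm,font=\normalfont\itshape]
\item[Why \eqref{eq:SV} must be modified.] If $f=0$, each block of \eqref{eq:SV} runs the proximal point algorithm at random times. By G\"uler's example \cite{Gul91}, strong convergence can therefore fail, whatever the sampling. Moreover, the rate $o(1/n)$ of \eqref{eq:SV} cannot be replaced by $O(a_n/n)$ for any prescribed positive sequence $a_n\to0$.
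\item[Optimality.] Let $h=0$. Consider methods that evaluate $\nabla_if$ only when block $i$ is sampled, and that keep this block in $x_i^0$ plus the span of its past partial gradients. Algorithm~\ref{alg} is one of them. No such method replaces $o(1/n^2)$ by a prescribed $O(a_n/n^2)$ with $a_n\to0$. Furthermore, for finite $I$, its worst-case mean gap is at least
\begin{equation}\label{eq:low}
\frac3{256}\sum_i\frac{\nu_i\norm{x_i^0-\xd_i}^2}{(1+p_in)^2}.
\end{equation}
So the weights $1/p_i^2$ in \eqref{eq:B1} and in $R^2$ are the right ones. We do not claim that the factor $1+rL$ in \eqref{eq:B1} is optimal. It is absent from \eqref{eq:B2}, which for $\gamma_i=1/\nu_i$ and fixed $\rho$ has the same form as the bound of \cite{QR16}.
\item[Cost of an iteration.] The anchor touches the sampled blocks only. Moreover,
\[
x_i^{n+1}-z_i^{n+1}=(1-\theta_n)(x_i^n-z_i^n)+(t_{n,i}-1)(z_i^{n+1}-z_i^n).
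\]
As in \cite{FR15}, one can thus store $x^n-z^n$ as a scalar times a vector of which only the sampled blocks change.
\item[What is not claimed.] The anchor biases the iterates by an amount that decays polynomially. The linear rates proved in \cite{SV} for \eqref{eq:SV} under strong convexity or error bounds should not be expected for Algorithm~\ref{alg}.
\end{description}

\subsection{Strong convergence under dependent sampling}

Now let $I$ be finite, let $(\Xf_n)$ be any filtration, and let $\varepsilon^n\in\{0,1\}^I$ be $\Xf_{n+1}$-measurable. We replace H3, S1, and independence by the following conditions.
\begin{enumerate}[label={\rm D\arabic*}]
\item There are an integer $T\ge1$ and $p\in\left]0,1\right]$ such that, for all $n$ and $i$,
\[
\PP(\varepsilon_i^n+\dots+\varepsilon_i^{n+T-1}\ge1\mid\Xf_n)\ge p\quad\text{a.s.}
\]
\item For all $n$, S1 holds a.s.\ for the conditional law of $\varepsilon^n$ given $\Xf_n$, with $p_i$ replaced by $p_{n,i}=\PP(\varepsilon_i^n=1\mid\Xf_n)$.
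\end{enumerate}
The setting of \cite{SV} corresponds to $T=1$ and $p=p_{\min}$. Condition D1 also covers adaptive probabilities bounded from below, irreducible Markov chains on $I$, random reshuffling, and essentially cyclic orders. If one block is selected at a time, D2 holds with the block Lipschitz constants of $\nabla f$. Set
\[
\kappa=\frac{2+L^2T(T-1)}{p\,\min\{1,2-\delta\}},\qquad\mu_k=\frac{3\kappa}{k+3\kappa},
\]
and, with $k=\lfloor n/T\rfloor$, iterate
\begin{equation}\label{eq:dep}
x_i^{n+1}=x_i^n+\varepsilon_i^n\bigg(\prox_{\frac{\gamma_i}{1+\mu_k}h_i}\Big(\frac{x_i^n-\gamma_i\nabla_if(x^n)+\mu_kx_i^0}{1+\mu_k}\Big)-x_i^n\bigg).
\end{equation}
This is \eqref{eq:SV} with $h_i$ replaced by $h_i+\mu_k\norm{\cdot-x_i^0}^2/(2\gamma_i)$. It does not use the probabilities $p_{n,i}$.

\begin{theorem}\label{thm:dep}
Let $I$ be finite. Assume {\rm H1}, {\rm H2}, {\rm D1}, {\rm D2}, \eqref{eq:step}, and $S_*\ne\varnothing$. Let $(x^n)$ be generated by \eqref{eq:dep} from $x^0\in\dom h$, and let $\xd$ now be the projection of $x^0$ onto $S_*$ in the norm $\norm\cdot_\Gi$. Then $x^n\to\xd$ strongly, a.s.\ and in quadratic mean, and $F(x^n)-F_*=o(1/n)$ a.s.\ and in mean. Moreover, for $n\ge1$,
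\[
\EE[F(x^n)]-F_*\le\frac{3\kappa T}n\,C,\qquad C=\max\Big\{\frac32\norm{x^0-\xd}_\Gi^2,\ F(x^0)-F_*\Big\}.
\]
\end{theorem}
\begin{proof}
We work in $\XX=(\HH,\norm\cdot_\Gi)$ with $\Phi=F$. Fix $k$, write $\mu=\mu_k$, and set $\mathcal G=\Phi_\mu-M(\mu)$. For $x\in\dom F$ define
\[
\psi_i^x(v)=h_i(v)+\frac\mu{2\gamma_i}\norm v^2+\ip{\nabla_if(x),v},\qquad D_i(x)=\max_v\Big\{\psi_i^x(x_i)-\psi_i^x(v)-\frac{\norm{v-x_i}^2}{2\gamma_i}\Big\},
\]
and $D=\sum_iD_i$. Denote the maximizer by $x_i+d_i(x)$. It is the proximal point in \eqref{eq:dep}, and strong convexity gives $\norm{d_i(x)}^2\le2\gamma_iD_i(x)$. We claim that
\begin{equation}\label{eq:PL}
\frac\mu{1+\mu}\,\mathcal G(x)\le D(x)\le\max\{1,L\}\,\mathcal G(x).
\end{equation}
By convexity of $f$, $D(x)\ge\mathcal G(x)-\mathcal G(v)-\frac12\norm{v-x}_\Gi^2$ for all $v$. Taking $v=x+\frac\mu{1+\mu}(u(\mu)-x)$ and using the $\mu$-strong convexity of $\mathcal G$ proves the first inequality. For the second, let $s=1/\max\{1,L\}$. Fact~\ref{f:smooth} and the convexity of $\psi_i^x$ give $0\le\mathcal G(x+s\,d(x))\le\mathcal G(x)-sD(x)$.

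For $kT\le n<(k+1)T$, D2 yields
\begin{align}
\mathcal G(x^n)-\EE[\mathcal G(x^{n+1})\mid\Xf_n]&\ge\sum_ip_{n,i}\Big(D_i(x^n)+\frac{1-\delta}{2\gamma_i}\norm{d_i(x^n)}^2\Big)\notag\\
&\ge\min\{1,2-\delta\}\sum_ip_{n,i}D_i(x^n).\label{eq:desc}
\end{align}
Put $x=x^{kT}$ and $\Sigma=\sum_{n=kT}^{(k+1)T-1}\sum_i\varepsilon_i^nD_i(x^n)$. Let $J$ be the set of blocks selected in this window. For $i\in J$, let $\tau_i$ be the first time $i$ is selected in the window, so that $x_i^{\tau_i}=x_i$, and let $b_i=\nabla_if(x)-\nabla_if(x^{\tau_i})$. Testing the maximum that defines $D_i(x^{\tau_i})$ at $x_i+d_i(x)/2$, we get
\[
2D_i(x^{\tau_i})\ge D_i(x)+\ip{b_i,d_i(x)}+\frac{\norm{d_i(x)}^2}{4\gamma_i}\ge D_i(x)-\gamma_i\norm{b_i}^2 .
\]
By the Cauchy--Schwarz inequality, $\norm{x^{kT+j}-x}_\Gi^2\le2j\Sigma$ for $0\le j<T$. Hence
\[
\sum_{i\in J}\gamma_i\norm{b_i}^2\le\sum_{j=0}^{T-1}\norm{\nabla f(x^{kT+j})-\nabla f(x)}_\Gamma^2\le L^2T(T-1)\Sigma ,
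\]
and so $\sum_{i\in J}D_i(x)\le(2+L^2T(T-1))\Sigma$. We take the conditional expectation given $\Xf_{kT}$, using D1 on the left and \eqref{eq:desc} on the right. This gives $D(x)\le\kappa\big(\mathcal G(x)-\EE[\mathcal G(x^{(k+1)T})\mid\Xf_{kT}]\big)$. By \eqref{eq:PL},
\begin{equation}\label{eq:contr}
\EE[\mathcal G(x^{(k+1)T})\mid\Xf_{kT}]\le(1-\vartheta_k)\,\mathcal G(x^{kT}),\qquad\vartheta_k=\frac{\mu_k}{\kappa(1+\mu_k)}=\frac3{k+6\kappa}.
\end{equation}
Thus Theorem~\ref{thm:abs} applies to $(x^{kT})_k$, with equalities in P1, $a=0$, $\xi_k=0$, and $q=1<3=\lim k\vartheta_k$. It shows that $(\Phi_{\mu_k}(x^n)-M(\mu_k))/\mu_k\to0$ a.s.\ and in mean along $n=kT$. Inside a window, Fact~\ref{f:smooth} and \eqref{eq:PL} give, for every outcome,
\[
\mathcal G(x^{n+1})\le\mathcal G(x^n)+LD(x^n)\le(1+L\max\{1,L\})\,\mathcal G(x^n).
\]
So the same convergence holds along all $n$, with $k=\lfloor n/T\rfloor$. Lemma~\ref{lem:path}(iv) now gives the asymptotic statements.

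Finally, we show that $\beta_k:=\EE[\Phi_{\mu_k}(x^{kT})]-F_*\le C\mu_k$. This is true for $k=0$, since $\mu_0=1$. If it is true for $k$, then \eqref{eq:contr}, $\Phi_{\mu_{k+1}}\le\Phi_{\mu_k}$, and $M(\mu_k)-F_*\le C\mu_k/3$ give
\[
\beta_{k+1}\le C\mu_k\Big(1-\frac{2\vartheta_k}3\Big)\le C\mu_k\Big(1-\frac1{k+1+3\kappa}\Big)=C\mu_{k+1}.
\]
By \eqref{eq:desc}, $\EE[F(x^n)]-F_*\le\beta_k$ throughout the $k$-th window, where $\mu_k\le3\kappa T/n$.
\end{proof}

\section{An application: the Lasso problem with an infinite dictionary}\label{sec:app}

Let $A$ be a bounded linear operator from $\ell^2$ into a Hilbert space, with columns of unit norm, and let $\alpha>0$. Consider
\[
\underset{x\in\ell^2}{\text{minimize}}\ \ \frac12\norm{Ax-b}^2+\alpha\sum_i\lvert x_i\rvert .
\]
Any splitting of $\ell^2$ into finitely many blocks contains an infinite dimensional block. Here we take one coordinate per block and sample one coordinate per iteration, according to an arbitrary positive probability vector $(p_i)$. Then S1 holds with $\nu_i=1$. We choose $\gamma_i=1$, $x^0=0$, and $\rho=1/2$, so that H4 holds, $L=\norm A^2$, and $r=3/2$.

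The objective is coercive, so solutions exist. At a solution $u$, $\nabla_if(u)=-\alpha\,\mathrm{sign}(u_i)$ whenever $u_i\ne0$. Since $\nabla f(u)\in\ell^2$, every solution has finite support, and $R<+\infty$. The same relation gives $c_i=0$ for all $i$. Hence \eqref{eq:finite} holds, and Theorem~\ref{thm:main} yields a.s.\ strong convergence, the rate $o(1/n^2)$, and
\[
\EE[F(x^n)]-F_*\le\frac{12+18\norm A^2}{(n+1)^2}\sum_{i:\ \xd_i\ne0}\Big(\frac{\xd_i}{p_i}\Big)^2 .
\]
Each iteration performs at most one scalar soft thresholding, and only the probabilities on the support of $\xd$ enter the bound.

\appendix
\section{Additional proofs}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem:theta}.}
The map $\theta\mapsto\theta^2(1-\rho\theta)/(1-\theta)$ increases from $0$ to $+\infty$ on $\left]0,1\right[$ and exceeds $\theta^2$. So $\theta_n$ is well defined and $\theta_n<\theta_{n-1}$. From \eqref{eq:theta},
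\[
\frac1{\theta_n^2}-\frac1{\theta_{n-1}^2}=\frac{1-\rho}{\theta_n(1-\rho\theta_n)},\qquad\frac1{\theta_n}-\frac1{\theta_{n-1}}=\frac{1-\rho}{(1-\rho\theta_n)(1+\theta_n/\theta_{n-1})}\ge\frac{1-\rho}2 .
\]
This proves (i) and $\theta_n\to0$. The statement on $I_n$ then follows from H3 and H4. Since
\[
\theta_{n-1}^2/\theta_n^2-1=(1-\rho)\theta_n/(1-\theta_n)\to0,
\]
the increments of $1/\theta_n$ tend to $(1-\rho)/2$, and (ii) follows. For $0\le l<n$, telescoping and $\theta_0=1$ give
\[
\sum_{k\le l}w_{k,n}=\prod_{j=l+1}^{n-1}(1-\theta_j)\le\frac{\theta_{n-1}^2}{\theta_l^2},
\]
while summing (i) gives $\sum_{k\le l}\theta_k^{-1}\le\theta_l^{-2}/(1-\rho)$ for every $l\ge0$. Item (iii) follows, because the indices $l$ with $i\notin I_l$ form a finite initial segment and satisfy $\theta_l>p_i/r$.\qed

\medskip
\noindent\textbf{Proof of the lower bounds in the discussion.}
Given positive $a_n\to0$, choose increasing integers $n_j\ge1$ with $a_{n_j}\le j^{-3}$.

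For \eqref{eq:SV}, let $f=0$, $\HH_1=\ell^2$, $h_1(v)=\sum_j\lvert v_j\rvert/(2\gamma_1jn_j)$, and $x_1^0=(1/j)_{j\ge1}$, with $h_i=0$ for $i\ne1$. The $j$-th coordinate moves by at most $1/(2jn_j)$ per iteration. Hence $n_j(F(x^{n_j})-F_*)\ge1/(4\gamma_1j^2)$, which is not $O(a_{n_j})$.

For the span methods we use \cite[Theorem~2.1.7]{Nes04}. Given $k\ge1$ and $\nu,R'>0$, there is a convex quadratic on $\R^{2k+1}$, with $\nu$-Lipschitz gradient and unique minimizer of norm $R'$, such that every point reachable from $0$ by a span method with at most $k$ gradients has gap at least $3\nu R'^2/(32(k+1)^2)$. We normalize its minimum value to $0$. A block-separable function whose components have $\nu_i$-Lipschitz gradients satisfies S1 for every sampling.

To prove \eqref{eq:low}, place such a quadratic in each block, with $k=\lceil2p_in\rceil$, $\nu=\nu_i$, and any prescribed distance $R'$. By Markov's inequality, block $i$ is sampled at most $k$ times in $n$ iterations with probability at least $1/2$. Since $k+1\le2(1+p_in)$, we get \eqref{eq:low}.

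Finally, place in one block the direct sum over $j$ of the quadratics with $k=n_j$, $\nu=\nu_1$, and $R'=1/j$. The span property passes to each summand. So $n_j^2(F(x^{n_j})-F_*)\ge3\nu_1/(128j^2)$, which is not $O(a_{n_j})$.\qed

\end{document}
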